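# On the Iteration Complexity of Convex Adversarial Training: $\mathcal L_1$ versus $\mathcal L_2$ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can be unstable even when the clean loss is convex and smooth. After $T$ steps with learning rate $\eta$, replacing one sample can move the output by order $\eta\sqrt T$. Stability analysis therefore asks for $n^2$ iterations to learn at the optimal rate from $n$ samples. We study how far this can be improved for convex, Lipschitz and smooth losses under exact attacks, and find that the answer depends on the attack set. When its Gaussian width is small, the instability enters the generalization error through its square $\eta^2T$. We show that this term is attained.

Consider full-batch gradient descent with a constant learning rate, a fixed attack radius and input dimension $2n$. In the worst case, excess adversarial risk $\alpha$ takes $\Theta(\alpha^{-3})$ iterations under $\mathcal L_1$ attacks and $\Theta(\alpha^{-4})$ under $\mathcal L_2$ attacks, for all $(\log n)^{3/4}n^{-1/2}\lesssim\alpha\lesssim n^{-1/3}$. Near the optimal statistical rate this is $n^{3/2}$ against $n^2$, up to logarithms, although both attacks exhibit the $\eta\sqrt T$ instability.

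## 1 Introduction

Adversarial training replaces the loss of each sample by its maximum over a set of input perturbations. The maximum is usually not differentiable in the model parameters, and this weakens the stability guarantees that are available for smooth losses (Hardt et al., 2016).

Xing, Song and Cheng (2021) quantified this effect. For convex losses, they bounded the uniform argument stability of adversarial training by $O(\eta\sqrt T+\eta T/n)$ and gave a corresponding lower bound. Their bound yields excess risk $O(n^{-1/2})$ with $\eta=n^{-3/2}$ and $T=n^2$. They considered this schedule impractical and proposed to modify the algorithm by injecting noise.

However, a lower bound on stability does not show that an algorithm overfits. It leaves open whether unmodified adversarial training needs $n^2$ iterations, and whether the number is the same for different attack norms. We answer both questions for convex, Lipschitz and smooth clean losses with exact attacks (Assumption 1). Our contributions are:

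- For gradient descent (GD) and stochastic gradient descent (SGD) with $T\ge n$ and $\eta$ at most half the inverse smoothness, we bound the expected generalization error by
$$O\big(\epsilon^2\eta^2T+(1+W\log n)\,\eta T/n\big).$$
Here $\epsilon\le1$ is the Euclidean radius of the attack set and $W$ is its Gaussian width. The bound has no $\eta\sqrt T$ term and does not depend on the number of parameters.

- We construct losses on which GD has generalization error and excess risk $\Omega(\min\{1,\epsilon^2\eta^2T\})$ for $T\ge n$. The attack set only needs $8T$ points at mutual distance of order $\epsilon$. If it has $8T2^n$ such points and $T\ge128n$, a term linear in $\eta\sqrt T$ appears.

- We determine the worst-case iteration complexity of GD up to constants, in the setting and accuracy range given in the abstract. It is $\Theta(\alpha^{-3})$ for $\mathcal L_1$ attacks and $\Theta(\alpha^{-4})$ for $\mathcal L_2$ attacks. Up to logarithms, the $n^2$ schedule can thus be shortened to $n^{3/2}$, and no further, in the first case. It cannot be shortened in the second.

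## 2 Related Works

**Stability of adversarial training** The bounds of Xing et al. (2021) build on the analysis of non-smooth convex losses by Bassily et al. (2020). Under the regularity conditions used here, Xiao et al. (2022) proved a generalization bound $O(\epsilon\eta T+\eta T/n)$. They also proved a stability lower bound $\Omega(\epsilon\eta\sqrt T+\eta T/n)$ for approximately smooth functions. For fixed $\epsilon$, their upper bound does not vanish in the regime $\eta T\to\infty$ that optimization requires. Xiao et al. (2024) restored stability with a different algorithm based on Moreau envelopes. We leave the algorithm unchanged.

**Generalization of gradient descent** On general Lipschitz convex losses, GD needs order $\alpha^{-4}$ iterations (Amir et al., 2021; Livni, 2024). Our exponent for $\mathcal L_2$ attacks is an adversarial counterpart of these results. For generalized linear losses, Amir et al. (2022) showed that $\tilde O(\alpha^{-2})$ iterations suffice, using uniform convergence around the population trajectory. Uniform convergence fails for the losses studied here, and the exponent 3 lies strictly between these two cases.

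**Quadratic error terms** Schliserman et al. (2025) obtained terms of order $\eta^2T$ for sharpness-aware methods, which perturb the weights. Their upper bounds assume a minimizer with zero loss, and their lower bound for exact maximization uses perturbations of dimension $2^nT$. We make no realizability assumption, and our quadratic lower bound needs an attack of dimension only $O(\log T)$.

**Stability combined with uniform convergence** Liu et al. (2017) and Foster et al. (2019) studied hypothesis sets associated with stable algorithms. Our upper bound follows this general idea.

## 3 Generalization of adversarial training

Section 3.1 fixes the setting, Section 3.2 states the upper and lower bounds, and Section 3.3 specializes them to norm balls. All proofs are in Appendix A.

### 3.1 Notations

**Adversarial training** A sample is $z=(x,y)$ with $x\in\mathbb R^m$. The parameter $\theta$ lies in the ball $B_2(0,r)\subset\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. The attack set is a compact set $\mathcal A\subset B_2(0,\epsilon)\subset\mathbb R^m$. Given a clean loss $l$ and an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, define
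$$h(\theta,z)=\max_{a\in\mathcal A}l(\theta,x+a,y),\qquad R(\theta)=\mathbb E\,h(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^nh(\theta,z_i).$$
Let $g(\theta,z)=\nabla_\theta l(\theta,x+a,y)$, where $a$ is an exact maximizer chosen by any fixed measurable rule. Starting from $\theta^{(0)}=0$, the algorithm runs
$$\theta^{(t)}=\Pi\Big(\theta^{(t-1)}-\eta\sum_{i=1}^np_{t,i}\,g(\theta^{(t-1)},z_i)\Big),\qquad t=1,\dots,T,\tag{1}$$
where $\Pi$ projects onto $B_2(0,r)$. For GD, $p_{t,i}=1/n$. For SGD, $p_{t,i}=1\{i=i_t\}$ with independent uniform indices $i_t$. The output $\widehat\theta$ is the average of $\theta^{(t_0)},\dots,\theta^{(T)}$ for a fixed $t_0\ge1$. This covers both the full average and the last iterate.

**Assumption 1.** *The loss is continuous in $x$, and $\mathbb E|h(0,z)|<\infty$. For every $(x,y)$, the function $l(\cdot,x,y)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. The gradient $\nabla_\theta l$ is $\kappa$-Lipschitz in $x$.*

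A problem, meaning a loss together with a data distribution, is *normalized* if it satisfies Assumption 1 with $L=\beta=\kappa=r=1$. Its dimension $d$ is unrestricted.

**Errors and stability** The generalization error and the excess risk are
$$\mathcal E_{gen}=R(\widehat\theta)-R_S(\widehat\theta),\qquad \mathcal E_{exc}=R(\widehat\theta)-\min_{\|\theta\|\le r}R(\theta).$$
The uniform argument stability (UAS) is the supremum of $\mathbb E\|\widehat\theta(S)-\widehat\theta(S')\|$ over datasets that differ in one sample. The two runs share their internal randomness.

**Size of the attack set** The Gaussian width is $W=\mathbb E\max_{a\in\mathcal A}\langle\xi,a\rangle$, where $\xi\sim N(0,I_m)$. The packing number $N(\rho)$ is the largest number of points of $\mathcal A$ at mutual distance at least $\rho$.

### 3.2 Upper and lower bound

Put
$$B=\sqrt8\,\kappa\epsilon\,\eta\sqrt T,\qquad \gamma=2L\eta\Big(\frac Tn+\sqrt{\frac Tn}\Big).$$
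For comparison, we first record what stability alone gives.

**Proposition 1.** *Under Assumption 1 with $\eta\le1/(2\beta)$, both GD and SGD have UAS at most $2B+\gamma$. Hence $|\mathbb E\,\mathcal E_{gen}|\le L(2B+\gamma)$.*

The main upper bound replaces the term linear in $B$ by a quadratic one.

**Theorem 1.** *Suppose Assumption 1 holds and $\eta\le1/(2\beta)$. Let $\Lambda=2L+\kappa W(2+\log_2n)$. For both GD and SGD,*
$$|\mathbb E\,\mathcal E_{gen}|\le12\,\beta\kappa^2\epsilon^2\eta^2T+9\Lambda(L+\kappa\epsilon)\,\eta\Big(\frac Tn+\sqrt{\frac Tn}\Big).$$

To prove Theorem 1, we show that the iterates stay within distance $B$ of a $\gamma$-stable sequence. That sequence depends on the data, so it cannot directly serve as the center of a uniform convergence argument. However, resampling a block of $B^2/\gamma^2$ observations moves it by only $O(B)$ in root mean square. This gives a center independent of the block. Near this center, the adversarial loss is a maximum of affine functions up to an error $O(\beta B^2)$, and the complexity of such maxima is controlled by $W$.

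**Remark 1.** Theorem 1 also holds for the noise-injected algorithm of Xing et al. (2021), at any noise level. A loss with shifted parameter and input still satisfies Assumption 1, so the proof applies with the noise included in the internal randomness.

The next theorem shows that the quadratic term is necessary, and that the linear term returns for rich attack sets.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $T\ge128$ and $\eta,\rho\in(0,1]$, and put $\lambda=\min\{1,\rho\eta\sqrt T\}$.*

*(a) If $N(\rho)\ge8T$, there is a normalized problem with $d=O(T)$ on which GD has UAS at least $c\lambda$ and*
$$\min\{\mathbb E\,\mathcal E_{gen},\ \mathbb E\,\mathcal E_{exc}\}\ge c\,\lambda^2\min\{1,T/n\}.$$

*(b) If $T\ge128n$ and $N(\rho)\ge8T\,2^q$ for an integer $1\le q\le n$, there is a normalized problem with $d=O(T)$ on which GD satisfies*
$$\min\{\mathbb E\,\mathcal E_{gen},\ \mathbb E\,\mathcal E_{exc}\}\ge c\,\rho\lambda\sqrt{q/n}.$$

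*The problems depend on $(n,T,\eta)$ and on $\mathcal A$. The bounds hold for every rule that selects exact attacks.*

In both examples, each attack writes one letter of a codeword into the parameters. The codeword identifies the labels missing from the sample, and only those labels are penalized for it. In (a) the penalty is part of the smooth clean loss, so it is quadratic in the displacement. In (b) the attack set is large enough to search over codewords, so the penalty can be linear.

### 3.3 The role of the attack norm

Let $\epsilon\le1$. The $\mathcal L_1$ ball of radius $\epsilon$ contains the points $\frac\epsilon2(e_i+e_j)$. For the $\mathcal L_2$ ball, a volume argument bounds the packing number. Together with the standard width estimates, this gives
$$\begin{aligned}\mathcal L_1:&\quad W\le\epsilon\sqrt{2\log(2m)},&N(\epsilon/2)&\ge\tbinom m2,\\ \mathcal L_2:&\quad W\le\epsilon\sqrt m,&N(\epsilon/2)&\ge2^m.\end{aligned}\tag{2}$$
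Thus the $\mathcal L_1$ ball has enough separated points for Theorem 2(a), while its width is only logarithmic. The two bounds then match.

**Corollary 1.** *Let $\mathcal A$ be the $\mathcal L_1$ ball of radius $\epsilon\le1$ in dimension $m\ge n\ge300$. Suppose $T\ge n$ and $\eta T\le\sqrt n$. For GD, with the supremum taken over normalized problems and with universal $c,C>0$,*
$$c\Big(\epsilon^2\eta^2T+\frac{\eta T}n\Big)\le\sup\mathbb E\,\mathcal E_{gen}\le C\Big(\epsilon^2\eta^2T+\sqrt{\log m}\,\log n\;\frac{\eta T}n\Big).$$

**Remark 2.** The width cannot be dropped from Theorem 1. Take the unit $\mathcal L_2$ ball with $C\log n\le m\le n$, and let $T=128n$ and $\eta\le1/n$. Theorem 2(b) with $q=\lfloor m/2\rfloor$ gives generalization error $\Omega(\eta\sqrt m)$, while Theorem 1 gives $O(\eta\sqrt m\log n)$.

## 4 Reducing the number of iterations

Fix $n$ and $\mathcal A$, and let GD output its full average ($t_0=1$). Define $T^*(\alpha)$ as the smallest $T$ for which some constant learning rate $\eta\in(0,1]$ guarantees $\mathbb E\,\mathcal E_{exc}\le\alpha$ on every normalized problem.

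**Theorem 3.** *Let $\mathcal A\subset B_2(0,1)$ and $\rho\in(0,1]$. There are $c,C>0$, depending only on $\rho$, such that the following hold.*

*(a) If $N(\rho)\ge8n^{3/2}$ and $C\sqrt{(1+W\log n)/n}\le\alpha\le cn^{-1/3}$, then*
$$c\,\alpha^{-3}\le T^*(\alpha)\le C\alpha^{-3}.$$

*(b) If $N(\rho)\ge8n^22^n$ and $Cn^{-1/2}\le\alpha\le cn^{-1/3}$, then*
$$c\,\alpha^{-4}\le T^*(\alpha)\le C\alpha^{-4}.$$

The table combines these results with (2), for input dimension $m=2n$, fixed $\epsilon\le1$ and large $n$. All entries are worst-case values for GD.

| | $\mathcal L_1$ attack | $\mathcal L_2$ attack |
|---|---|---|
| UAS at $\eta=1/n$, $T=\lfloor n^{3/2}\rfloor$ | $\Theta(n^{-1/4})$ | $\Theta(n^{-1/4})$ |
| Generalization error at the same $(\eta,T)$ | $\tilde\Theta(n^{-1/2})$ | $\Theta(n^{-1/4})$ |
| $T^*(\alpha)$ for $C(\log n)^{3/4}n^{-1/2}\le\alpha\le cn^{-1/3}$ | $\Theta(\alpha^{-3})$ | $\Theta(\alpha^{-4})$ |

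The first two rows show that stability cannot distinguish the two attacks at this schedule, although their generalization errors differ polynomially.

**Remark 3.** The exponent 3 also applies to $\mathcal L_2$ attacks of moderate dimension. By (2), for fixed $\epsilon$ and $m\ge3\log_2n$, it holds whenever $Cm^{1/4}\sqrt{(\log n)/n}\le\alpha\le cn^{-1/3}$. This range is nonempty for $m$ up to order $n^{2/3}/\log^2n$.

## 5 Conclusion

For convex and smooth losses under exact attacks, the cost of instability depends on the size of the attack set. In the accuracy range of Theorem 3, full-batch training needs order $\alpha^{-3}$ iterations against $\mathcal L_1$ attacks and order $\alpha^{-4}$ against high-dimensional $\mathcal L_2$ attacks.

Our lower bounds concern GD only, and three cases remain unsettled. We do not know whether the dependence on $W$ in Theorem 1 is sharp when $T\gg n$. We also have not determined $T^*(\alpha)$ for $\alpha\gg n^{-1/3}$, or for attacks of constant dimension.

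## A Proofs

### A.1 Upper bounds

The first lemma uses the double envelope of Lasry and Lions (1986). It treats the adversarial gradient as an inexact gradient of a smooth function, in the sense of Devolder et al. (2014).

**Lemma 1.** *Suppose Assumption 1 holds and $\eta\le1/(2\beta)$. There is an algorithm $\widetilde\theta(S)$, using the same internal randomness as (1), such that $\|\widehat\theta(S)-\widetilde\theta(S)\|\le B$ always. Moreover, $\mathbb E\|\widetilde\theta(S)-\widetilde\theta(S')\|^2\le\gamma^2$ for any fixed $S,S'$ that differ in one sample.*

*Proof.* Fix $z$ and suppress it from the notation. The function $h$ is convex and $L$-Lipschitz, and $g=g(\theta)$ is a subgradient at $\theta$. For every $a\in\mathcal A$ we have $\|\nabla_\theta l(\theta,x+a,y)-g\|\le2\kappa\epsilon$. Applying smoothness and maximizing over $a$ gives
$$h(u)\le h(\theta)+\langle g,u-\theta\rangle+2\kappa\epsilon\|u-\theta\|+\frac\beta2\|u-\theta\|^2.$$
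Since $\beta\le1/(2\eta)$, Young's inequality bounds the right side by
$$q_\theta(u):=h(\theta)+\langle g,u-\theta\rangle+\frac{\|u-\theta\|^2}{2\eta}+\delta_0,\qquad\delta_0=4\eta\kappa^2\epsilon^2.$$

Define
$$\varphi(v)=\sup_w\Big[h(v+w)-\frac{\|w\|^2}{2\eta}\Big],\qquad\widetilde h(u)=\min_v\Big[\varphi(v)+\frac{\|u-v\|^2}{2\eta}\Big].$$
The function $\varphi$ is finite, convex and $L$-Lipschitz. Its Moreau envelope $\widetilde h$ is therefore convex, $L$-Lipschitz and $1/\eta$-smooth. The map $u\mapsto u-\eta\nabla\widetilde h(u)$ is a proximal map, so it is non-expansive.

Taking $w=u-v$ shows that $\widetilde h\ge h$. Next write $q_\theta(u)=K_0+\|u-v_0\|^2/(2\eta)$ with $v_0=\theta-\eta g$. The inequality $h\le q_\theta$ says that $\varphi(v_0)\le K_0$, and hence $\widetilde h\le q_\theta$. Thus, for all $u$,
$$h(\theta)+\langle g,u-\theta\rangle\le\widetilde h(u)\le q_\theta(u).\tag{3}$$

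Take any $\theta'$, and put $\widetilde g=\nabla\widetilde h(\theta')$ and $e=g-\widetilde g$. Use convexity of $\widetilde h$ and the right side of (3) at $u=\theta-\eta e$. Then use smoothness of $\widetilde h$ and the left side of (3) at $u=\theta'+\eta e$. These give
$$\widetilde h(\theta')+\langle\widetilde g,\theta-\theta'\rangle+\tfrac\eta2\|e\|^2\le h(\theta)+\delta_0,$$
$$h(\theta)+\langle g,\theta'-\theta\rangle+\tfrac\eta2\|e\|^2\le\widetilde h(\theta').$$
Adding them yields $\langle e,\theta-\theta'\rangle\ge\eta\|e\|^2-\delta_0$. Therefore
$$\|(\theta-\eta g)-(\theta'-\eta\widetilde g)\|^2\le\|\theta-\theta'\|^2+2\eta\delta_0.\tag{4}$$

Let $\widetilde\theta$ be the output of (1) with $g$ replaced by $\nabla\widetilde h$. The bound (4) is preserved by averaging with the weights $p_{t,i}$ and by projection. So the squared distance between the two trajectories never exceeds $2\eta\delta_0T=B^2$. The same holds for their averages.

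Finally, suppose $S$ and $S'$ differ in sample $i$. By non-expansiveness, step $t$ increases the distance between the two smoothed trajectories by at most $2L\eta p_{t,i}$. The sum $\sum_tp_{t,i}$ equals $T/n$ for GD and is Binomial$(T,1/n)$ for SGD. Its second moment is at most $T^2/n^2+T/n$, which proves the last claim. $\square$

*Proof of Proposition 1.* The UAS bound follows from Lemma 1 and the triangle inequality. If $S'$ replaces $z_1$ by an independent copy, symmetry gives
$$\mathbb E\,\mathcal E_{gen}=\mathbb E\big[h(\widehat\theta(S'),z_1)-h(\widehat\theta(S),z_1)\big].$$
Now use that $h$ is $L$-Lipschitz. $\square$

The second lemma is proved by PAC-Bayesian chaining (Audibert and Bousquet, 2007), carried out over Gaussian smoothing scales. For a function $f$ of $z$, write
$$\Gamma f=\mathbb E_zf(z)-\frac1b\sum_{i=1}^bf(z_i).$$

**Lemma 2.** *Let $z_1,\dots,z_b$ be i.i.d. with $b\le n$. Let*
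$$\psi(\Delta,z)=\max_{a\in\mathcal A}\big[\nu(a,z)+\langle v(a,z),\Delta\rangle\big],$$
*where $\|v\|\le L$, $v$ is $\kappa$-Lipschitz in $a$, and $\psi(0,\cdot)$ is integrable. Let $\Delta$ be a random vector, possibly depending on $z_1,\dots,z_b$, with $\mathbb E\|\Delta\|^2\le\tau^2$. Then*
$$|\mathbb E\,\Gamma\psi(\Delta,\cdot)|\le\Lambda\tau/\sqrt b.$$

*Proof.* We may assume $\tau>0$. Let $\psi_\sigma(u,z)=\mathbb E_\xi\psi(u+\sigma\xi,z)$ with $\xi\sim N(0,I_d)$. Jensen's inequality and the Sudakov–Fernique comparison give
$$0\le\psi_\sigma-\psi\le\sigma\,\mathbb E_\xi\max_a\langle v(a,z),\xi\rangle\le\sigma\kappa W.\tag{5}$$
Set $\sigma_j=2^{-j/2}\tau\sqrt b$ and $K=\lceil2\log_2b\rceil$, and decompose
$$\psi=\psi_{\sigma_0}-\sum_{j=1}^K(\psi_{\sigma_{j-1}}-\psi_{\sigma_j})-(\psi_{\sigma_K}-\psi).$$

*The first term.* The function $\psi_{\sigma_0}(\cdot,z)$ is convex and $L$-Lipschitz. By Gaussian integration by parts, it is $L/\sigma_0$-smooth. Expand it to first order at zero. The constant term contributes zero in expectation. The linear term contributes at most $L\tau/\sqrt b$ by Cauchy–Schwarz. The remainder lies in $[0,L\|\Delta\|^2/(2\sigma_0)]$, so it contributes at most $L\tau/(2\sqrt b)$.

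*The middle terms.* Fix $j$, and put $\sigma=\sigma_j$ and $f=\psi_\sigma-\psi$. Since $\sigma_{j-1}^2=2\sigma^2$,
$$(\psi_{\sigma_{j-1}}-\psi_{\sigma_j})(\Delta,z)=\mathbb E_{u\sim N(\Delta,\sigma^2I)}f(u,z).$$
For $s>0$ and either sign, the Donsker–Varadhan inequality gives
$$\pm s\,\mathbb E_{u\sim N(\Delta,\sigma^2I)}\Gamma f(u,\cdot)\le\frac{\|\Delta\|^2}{2\sigma^2}+\log\mathbb E_{u\sim N(0,\sigma^2I)}e^{\pm s\Gamma f(u,\cdot)}.$$
By Jensen's inequality, Hoeffding's lemma and (5), the expectation of the right side is at most
$$\frac{\tau^2}{2\sigma^2}+\frac{s^2\sigma^2\kappa^2W^2}{8b}.$$
Dividing by $s$ and optimizing over $s$ shows that each middle term contributes at most $\kappa W\tau/(2\sqrt b)$.

*The last term.* Since $\sigma_K\le\tau/\sqrt b$, (5) bounds its contribution by $\kappa W\tau/\sqrt b$.

The total is at most $\big[\tfrac32L+\kappa W(1+K/2)\big]\tau/\sqrt b\le\Lambda\tau/\sqrt b$. $\square$

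*Proof of Theorem 1.* By the definitions of $B$ and $\gamma$, it suffices to show
$$|\mathbb E\,\mathcal E_{gen}|\le\tfrac32\beta B^2+3\Lambda\big(\gamma+B/\sqrt n\big).\tag{6}$$
If $B\le\gamma$, this follows from Proposition 1. Otherwise let $b=\min\{n,\lfloor B^2/\gamma^2\rfloor\}\ge1$. The algorithm is symmetric in the samples, so
$$\mathbb E\,\mathcal E_{gen}=\mathbb E\,\Gamma h(\widehat\theta,\cdot).$$

Let $\mathcal F$ be generated by $z_{b+1},\dots,z_n$ and the internal randomness. Put $\mu=\mathbb E[\widetilde\theta\mid\mathcal F]$ and $\Delta=\widehat\theta-\mu$. Apply the Efron–Stein inequality to each coordinate of $\widetilde\theta$, conditionally on $\mathcal F$. With Lemma 1 it gives $\mathbb E\|\widetilde\theta-\mu\|^2\le b\gamma^2/2$. Hence
$$\mathbb E\|\Delta\|^2\le2B^2+b\gamma^2\le3B^2.$$

Define
$$\psi(\Delta,z)=\max_{a\in\mathcal A}\big[l(\mu,x+a,y)+\langle\nabla_\theta l(\mu,x+a,y),\Delta\rangle\big].$$
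Convexity and smoothness of the clean loss imply
$$0\le h(\mu+\Delta,z)-\psi(\Delta,z)\le\tfrac\beta2\|\Delta\|^2.$$
Given $\mathcal F$, the function $\psi$ is fixed and $z_1,\dots,z_b$ are i.i.d. Applying Lemma 2 conditionally, followed by Jensen's inequality, gives
$$|\mathbb E\,\mathcal E_{gen}|\le\tfrac32\beta B^2+\sqrt3\,\Lambda B/\sqrt b.$$
Since $B/\sqrt b\le B/\sqrt n+\sqrt2\gamma$, this proves (6). $\square$

### A.2 Lower bounds

We first show how to realize a finite maximum as an adversarial loss.

**Lemma 3.** *Let $N\le N(\rho)$. For each label $y$ in a finite set, let $f_y,P_{y,1},\dots,P_{y,N}$ be functions on $\mathbb R^d$. Suppose that $f_y$ and all $f_y+P_{y,j}$ are convex, 1-Lipschitz and 1-smooth, and that $\|\nabla P_{y,j}\|\le\rho/8$. Then there are a loss satisfying Assumption 1 with $L=\beta=\kappa=1$ and a constant $M$ such that, for $z=(0,y)$ and $\|\theta\|\le1$,*
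$$h(\theta,z)=f_y(\theta)+\max_jP_{y,j}(\theta)+M.$$
*Moreover, $g(\theta,z)=\nabla f_y(\theta)+\nabla P_{y,j}(\theta)$ for some maximizing $j$.*

*Proof.* Choose $\rho$-separated points $a_1,\dots,a_N\in\mathcal A$ and set
$$\chi_j(x)=\big(1-4\|x-a_j\|^2/\rho^2\big)_+^2.$$
These functions take values in $[0,1]$ and are $4/\rho$-Lipschitz. At most one of them is nonzero at any point. Take $M$ so large that every $P_{y,j}+M$ is positive on the unit ball, and let
$$l(\theta,x,y)=f_y(\theta)+\sum_j\chi_j(x)\big(P_{y,j}(\theta)+M\big).$$
For fixed $x$, this is a convex combination of $f_y$ and one function $f_y+P_{y,j}+M$. So it is convex, 1-Lipschitz and 1-smooth.

For two inputs, at most two of the $\chi_j$ differ. Thus $\nabla_\theta l$ is Lipschitz in $x$ with constant $2(4/\rho)(\rho/8)=1$. Finally, $\chi_j(x)=1$ only at $x=a_j$. The exact attacks at input zero are therefore the points $a_j$ for which $P_{y,j}(\theta)$ is maximal. $\square$

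The construction below combines a code, as in Feldman (2016), with steering by a Nemirovski-type maximum, as in Amir et al. (2021). The idea of storing the sample and the time in strongly convex auxiliary coordinates is due to Livni (2024). A smooth quadratic penalty was used by Schliserman et al. (2025). The additional constraint in part (a) is that all the non-smoothness must come from $8T$ pieces.

*Proof of Theorem 2.* We treat the two parts together. Let $k=\min\{n,\lfloor T/128\rfloor\}$. In part (a), set $q=k$. In part (b), we have $k=n\ge q$.

**The data.** Every input is $x=0$. Each label in $[k]=\{1,\dots,k\}$ has probability $1/n$, and the label $0$ takes the remaining mass. Let $U\subset[k]$ be the set of labels absent from $S$. The population mass of $U$ satisfies
$$\mathbb E\,\frac{|U|}n=\frac kn\Big(1-\frac1n\Big)^n\ge\frac k{4n}.\tag{7}$$

**The code.** Split $[k]$ into $J=\lceil k/q\rceil\le2k/q$ groups $G_1,\dots,G_J$, each of size at most $q$. Let $H=\lfloor\lfloor T/2\rfloor/J\rfloor$. Since $\lfloor T/2\rfloor\ge64k$, we have
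$$H\ge32q,\qquad H\ge Tq/(12k).$$
Choose disjoint sets $I_1,\dots,I_J\subset\{2,\dots,\lfloor T/2\rfloor+1\}$, each of size $H$.

By Hoeffding's inequality, at most a fraction $e^{-H/32}$ of the words in $[8]^H$ agree with a given word in more than $H/4$ positions. Greedy selection therefore gives at least $e^{H/32}\ge2^q$ words with pairwise agreement at most $H/4$. For each $j$, assign distinct such words to the subsets of $G_j$, and index their positions by $I_j$.

For $V\subset[k]$ and $t\in I_j$, let $\omega(t,V)$ be the letter in position $t$ of the word assigned to $V\cap G_j$. For all other $t\in[T]$, let $\omega(t,V)=1$. Put
$$s=\min\Big\{\frac\rho{32},\frac1{2\eta\sqrt T}\Big\},\qquad D=\frac{\eta s\sqrt H}4.$$
Then $D\le1/8$ and $D\ge c'\lambda\sqrt{q/k}$ for a universal $c'>0$. In $\mathbb R^{T\times8}$, with standard basis $e_{t,\omega}$, define
$$u_V^{(t)}=\eta s\sum_{t'=1}^te_{t',\omega(t',V)},\qquad v_{j,V}=\frac1{\sqrt H}\sum_{t\in I_j}e_{t,\omega(t,V)}.$$
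Each $v_{j,V}$ is a unit vector that depends on $V$ only through $V\cap G_j$.

Let $\widehat u_V$ be the average of $u_V^{(t_0)},\dots,u_V^{(T)}$. An increment made at a time $t\le\lfloor T/2\rfloor+1$ has weight at least $1/2$ in this average. Consequently,
$$\langle v_{j,V},\widehat u_V\rangle\ge2D,\qquad\langle v_{j,V},u_{V'}^{(t)}\rangle\le D\ \text{ for all }t\text{ if }V\cap G_j\ne V'\cap G_j.\tag{8}$$

**Recording the sample.** Write $\theta=(w,u)\in\mathbb R^{k+1}\times\mathbb R^{T\times8}$. Let $\operatorname{hub}(a)=a^2/2$ for $0\le a\le1$ and $\operatorname{hub}(a)=a-1/2$ for $a>1$. For a closed convex set $\mathcal C$, the function $\operatorname{hub}(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of the distance to $\mathcal C$. It is therefore convex, 1-Lipschitz and 1-smooth. Define
$$F_y(w)=\tfrac12\operatorname{hub}(\|w-e_y/4\|),$$
which equals $\frac14\|w-e_y/4\|^2$ when $\|w\|\le1/2$. With $\bar e=\frac1n\sum_ie_{y_i}$, GD on these functions alone produces
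$$w_S^{(t)}=\tfrac14\big(1-(1-\eta/2)^t\big)\,\bar e.$$
The sum of the coordinates of $w_S^{(t)}$ determines $t$. For $t\ge1$, its support determines $U$. Since $\omega(1,\cdot)=1$, the point $w_S^{(t-1)}$ always determines the pair $(t,\omega(t,U))$.

Over all label sequences and all $t\in[T]$, there are finitely many points $w_S^{(t-1)}$, each of norm at most $1/4$. We can thus choose $C^\infty$ functions $\phi_{t,\omega}:\mathbb R^{k+1}\to[0,1]$, compactly supported in $\{\|w\|<1/2\}$, with the following property. Near each point $w_S^{(t-1)}$, the function $\phi_{t,\omega(t,U)}$ is identically one and all the others vanish. Set
$$P_{t,\omega}(w,u)=-s\,u_{t,\omega}+\delta\phi_{t,\omega}(w).$$
Here $\delta>0$ is small enough that $\delta\|\nabla\phi_{t,\omega}\|\le\rho/16$ and $\delta\|\nabla^2\phi_{t,\omega}\|\le1/2$ everywhere. In particular, $F_y+\delta\phi_{t,\omega}$ is convex and 1-smooth.

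**The penalty in part (a).** Here $J=1$. Let
$$\mathcal C_y=\operatorname{conv}\{u_V^{(t)}:\ 0\le t\le T,\ V\subset[k],\ y\notin V\},\qquad\pi_y(u)=\tfrac12\operatorname{hub}(\operatorname{dist}(u,\mathcal C_y)).$$
Apply Lemma 3 with $f_y=F_y(w)+\pi_y(u)$ and the $8T$ pieces $P_{t,\omega}$. Its hypotheses hold because the functions are separable in $(w,u)$, with $\|\nabla f_y\|\le1/\sqrt2$ and $\|\nabla P_{t,\omega}\|\le\rho/8\le1/8$.

If $y\notin U$, the path $(u_U^{(t)})_t$ and its average lie in $\mathcal C_y$. Both $\pi_y$ and its gradient vanish there. If $y\in U$, every $V$ in the definition of $\mathcal C_y$ differs from $U$. Then (8) gives $\operatorname{dist}(\widehat u_U,\mathcal C_y)\ge D$, so
$$\pi_y(\widehat u_U)\ge\pi_*:=D^2/4.$$

**The penalty in part (b).** For $y\in G_j$ and $V\subset G_j$, let
$$Q_{y,V}(u)=1\{y\in V\}\,\frac\rho{32}\Big(\langle v_{j,V},u\rangle-\frac{3D}2\Big),\qquad\pi_y=\max_{V\subset G_j}Q_{y,V}.$$
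For $y=0$, take all these functions to be zero. Apply Lemma 3 with $f_y=F_y$ and the pieces $P_{t,\omega}+Q_{y,V}$, repeating pieces if necessary. There are at most $8T2^q$ pieces per label, and each has gradient norm at most $\rho/8$.

If $y\notin U$, then $y\in V$ implies $V\ne U\cap G_j$. By (8), each such $Q_{y,V}$ is negative on the path $(u_U^{(t)})_t$ and at its average. Only identically zero functions then attain the maximum, so the penalty contributes neither value nor gradient. If $y\in U$, taking $V=U\cap G_j$ gives
$$\pi_y(\widehat u_U)\ge\pi_*:=\rho D/64.$$

**The trajectory.** In both parts, on the unit ball,
$$h(\theta,(0,y))=F_y(w)+\max_{t,\omega}P_{t,\omega}(w,u)+\pi_y(u)+M,\tag{9}$$
with $\pi_y\ge0$ and $\pi_y(0)=0$. We claim that $\theta^{(t)}=(w_S^{(t)},u_U^{(t)})$ for all $t$.

The claim holds at $t=0$. Suppose it holds at time $t-1$. All coordinates of $u$ are nonnegative, and those in row $t$ are zero. Hence $P_{t,\omega(t,U)}=\delta$, while all other $P_{t',\omega}$ are nonpositive. The gradient of this unique maximizer is $(0,-se_{t,\omega(t,U)})$. No training label belongs to $U$, so the penalties contribute nothing. The step therefore leads to $(w_S^{(t)},u_U^{(t)})$. This point has norm at most $1/4+1/2$, so the projection is inactive. The claim follows.

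**The errors.** The second term in (9) does not depend on the label and cancels in $\mathcal E_{gen}$. The first term contributes $\frac18\langle\widehat w,\bar e-\mathbb E\bar e\rangle$. This has nonnegative expectation, since $\widehat w$ is a deterministic nonnegative multiple of $\bar e$. The penalty has empirical mean zero and population mean at least $\pi_*|U|/n$. By (7),
$$\mathbb E\,\mathcal E_{gen}\ge\frac{k\pi_*}{4n}.$$

For the excess risk, compare $\widehat\theta$ with $(\widehat w,0)$. Some coordinate of $\widehat u_U$ is zero, so the second term in (9) is nonnegative at $\widehat\theta$. At $(\widehat w,0)$ it is at most $\delta$. Decreasing $\delta$ if necessary, we obtain
$$\mathbb E\,\mathcal E_{exc}\ge\frac{k\pi_*}{4n}-\delta\ge\frac{k\pi_*}{8n}.$$
The stated error bounds follow from $D\ge c'\lambda\sqrt{q/k}$ and $k/n\ge\min\{1,T/n\}/256$.

Finally, in part (a), the label sequences $(0,0,\dots,0)$ and $(1,0,\dots,0)$ give different sets $U$. By (8), their outputs are at distance at least $D\ge c'\lambda$. This proves the UAS bound. $\square$

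### A.3 Consequences

*Proof of Corollary 1.* We have $\eta\le n^{-1/2}\le1/2$, so the upper bound follows from Theorem 1 and (2).

For the lower bound, first take $l(\theta,x,y)=-\theta_y$ with $y$ uniform on $[2n]$. With $\bar e=\frac1n\sum_ie_{y_i}$, GD gives $\theta^{(t)}=\min\{\eta t,1/\|\bar e\|\}\,\bar e$. Since $\|\bar e\|^2\ge1/n$ and $\eta T\le\sqrt n$,
$$R(\theta^{(t)})-R_S(\theta^{(t)})=\min\Big\{\eta t,\frac1{\|\bar e\|}\Big\}\Big(\|\bar e\|^2-\frac1{2n}\Big)\ge\frac{\eta t}{2n}.$$
Averaging gives $\mathcal E_{gen}\ge\eta T/(4n)$.

If $T>n^{3/2}$, then $\eta<1/n$, so this example already gives the whole lower bound. If $T\le n^{3/2}$, then $N(\epsilon/2)\ge\binom n2\ge8T$, and also $\eta^2T\le1$. Theorem 2(a) supplies the term $c\epsilon^2\eta^2T$. Take the worse of the two examples. $\square$

*Proof of Theorem 3.* Constants in this proof depend only on $\rho$.

**Upper bounds.** The standard bound for the projected subgradient method gives $R_S(\widehat\theta)-\min R_S\le2/(\eta T)+\eta/2$. Therefore
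$$\mathbb E\,\mathcal E_{exc}\le\mathbb E\,\mathcal E_{gen}+\frac2{\eta T}+\frac\eta2.$$

For (a), take $\eta=c_1\alpha^2$ and $T=\lceil8/(\eta\alpha)\rceil$, with $c_1$ small. Since $\alpha\le n^{-1/3}$, we have $T\ge n$. Theorem 1 gives
$$\mathbb E\,\mathcal E_{gen}\le C_1c_1\alpha+C_1\frac{1+W\log n}{\alpha n},$$
where $C_1$ does not depend on $c_1$. For small $c_1$ and large $C$, the excess risk is at most $\alpha$.

For (b), take $\eta=c_1\alpha^3$ and the same formula for $T$. Proposition 1 gives $\mathbb E\,\mathcal E_{gen}\le C_1\sqrt{c_1}\,\alpha+C_1/(\alpha n)$, which again suffices.

**Lower bounds.** Suppose $(\eta,T)$ guarantees excess risk $\alpha$. Two standard one-dimensional examples restrict this pair.

First take $l=-s_0\theta$ with $s_0=\min\{1,1/(2\eta T)\}$. Then $\widehat\theta\le1/2$, so the excess risk is at least $s_0/2$.

Second, use Lemma 3 to realize $h=s_1|\theta-\eta s_1/4|+M$ with $s_1=\rho/8$. The iterates alternate between $\eta s_1$ and $0$. Their average is at least $\eta s_1/2$, so the excess risk is at least $\eta s_1^2/4$.

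Together these examples imply
$$\eta T\ge\frac1{4\alpha},\qquad\eta\le C_2\alpha,\qquad T\ge c_2\alpha^{-2}.\tag{10}$$
In particular, $T\ge128$ if the constant $c$ in the theorem is small enough.

We may assume $T\le\alpha^{-3}\le n^{3/2}$ in (a) and $T\le\alpha^{-4}\le n^2$ in (b), since otherwise there is nothing to prove. In both cases $N(\rho)\ge8T$, and Theorem 2(a) gives
$$\alpha\ge c_3\min\{1,\eta^2T\}\min\{1,T/n\}.\tag{11}$$
If $T\le128n$, then (10) and (11) yield
$$\alpha\ge\frac{c_3\min\{T,\eta^2T^2\}}{128n}\ge\frac{c_4}{\alpha^2n}.$$
This contradicts $\alpha\le cn^{-1/3}$ for small $c$. Hence $T>128n$.

Now (11) forces $\eta^2T\le C_3\alpha$. By (10),
$$T=\frac{(\eta T)^2}{\eta^2T}\ge c_5\alpha^{-3},$$
which proves (a). Under the hypothesis of (b), Theorem 2(b) applies with $q=n$ and forces $\eta\sqrt T\le C_4\alpha$. The same identity then gives $T\ge c_6\alpha^{-4}$. $\square$
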